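\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Sharp Approximation Ratios of Local Minimizers for a Class of
Quartic Optimization Problems on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far from optimal a local minimizer can be in the quartic
problem on the sphere that describes a discretized Bose--Einstein condensate.
Suppose that the matrix has nonpositive off-diagonal entries and nonnegative
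row sums. Then every second-order critical point has value at most $5$ times
the optimum for real vectors, and at most $7/3$ times the optimum for complex
vectors. It is optimal if the entries have three or more real components.
Examples show that $5$ and $7/3$ cannot be lowered. We also construct instances
on which the method of Chen, Chen, Wang and Fan, with its shift symmetrized and
all blocks started at one random point, stays above $5-\varepsilon$ times the
optimum with probability tending to one. This holds for every shift at least
the norm of the coefficient tensor and all proximal parameters between zero and
the shift. With the unsymmetrized shift of their paper, the multilinear model
has no finite approximation ratio. For arbitrary positive semidefinite
matrices, the sharp constants are $9$ in the real case and $4$ in the complex
case.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
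\begin{equation}\label{P}
\min_{x\in\R^n}\ f(x)=\frac\theta2\sum_{i=1}^n x_i^4+x^\top Bx
\qquad\text{s.t.}\quad \|x\|=1,
\end{equation}
where $n\ge2$, $\theta>0$ and $B=(b_{ij})$ is symmetric. Its optimal value is
denoted by $f^*$. Most of our results use the assumption
\[
\textbf{(D)}:\qquad b_{ij}\le0\ \text{ for } i\ne j,
\qquad\text{and}\qquad \sum_j b_{ij}\ge0\ \text{ for all } i .
\]
It says that $B$ is a weighted graph Laplacian plus a nonnegative diagonal
matrix, so it implies $B\succeq0$. It holds when the energy of a non-rotating
Bose--Einstein condensate (BEC) in a nonnegative potential is discretized by
second-order finite differences \cite{BC}.

Chen, Chen, Wang and Fan \cite{CCWF} recently proposed to approximate $f^*$
through a multilinear problem in four unit vectors. They apply proximal
alternating minimization (PAM) to that problem and refine the result by a block
improvement method (BIM), which is a shifted power iteration. Their analysis
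concerns convergence to KKT points, and their experiments start from normally
distributed vectors. This leaves open how good the computed \emph{value} is. We
ask for the best guarantee of the form $f(x)\le Cf^*$, and whether the use of
several blocks can lower $C$.

Earlier work on \eqref{P} is of two kinds. The first concerns convergence of
algorithms, either to critical points, with local rates near minimizers
\cite{HY,FHT}, or to the ground state in the non-rotating case \cite{HYY,LZZ}.
The second concerns the landscape. For general $B$ the problem is NP-hard
\cite{HJLW}. Under the sign condition in (D), a positive KKT point is a global
minimizer \cite{HYY}. Zhang, Milzarek, Wen and Yin \cite{ZMWY} excluded spurious
local minimizers for diagonal $B$, and proved strict-saddle properties for very
large and for small $\theta$. We know of no earlier constant-factor bound for
all local minimizers of \eqref{P}.

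More is known for quadratic objectives on products of spheres. There, local
optima of the Burer--Monteiro factorization \cite{BM} approximate the
semidefinite optimum \cite{Mon,MMMO}; see \cite{SCG} for a recent sharp bound.
For graph Laplacians, Markdahl, Thunberg and Gon\c calves \cite{MTG} showed that
unit vectors in $\R^3$ already remove all spurious local minimizers, and McRae
and Boumal \cite{MB} found the optimal extension to Stiefel manifolds.

We let each entry of $x$ have $r$ real components, so that $r=2$ is the complex
problem. Under (D), we prove that the supremum of $f/f^*$ over all instances and
all local minimizers is exactly
\begin{equation}\label{C}
C_1=5,\qquad C_2=\frac73,\qquad C_r=1\quad(r\ge3).
\end{equation}
The case $r\ge3$ is an adaptation of \cite{MTG,MB}; the constants $5$ and $7/3$
are the new part. For a sufficiently large shift, these numbers are also the
exact almost sure approximation ratios of BIM with $r$ columns.

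We then show that the four multilinear blocks do not lower the constant $5$.
On a weighted complete graph, PAM with a symmetric shift, followed by BIM, stays
above $(5-\varepsilon)f^*$ with probability $1-\exp(-cn^{1/4})$. Here the blocks
start at a common random point, the shift $\alpha$ is at least the tensor norm
prescribed in \cite{CCWF}, and the proximal parameters lie in $[0,\alpha]$. We
symmetrize the shift because the model printed in \cite{CCWF} is not exact: its
global minimizers can have arbitrarily large ratio. These are lower bounds for
local minimizers and for the methods just named. They do not say that \eqref{P}
is hard under (D).

Section 2 fixes the notation and recalls the algorithms. Section 3 proves the
upper bounds. Section 4 gives the matching examples and the sharp constants when
(D) is replaced by $B\succeq0$. Section 5 concludes.

\section{Preliminary}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and
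inner product, $\|B\|_2$ for the spectral norm, and $\one$ for the all-one
vector. Products and powers of vectors are taken entrywise.

For $X\in\R^{n\times r}$ with rows $X_i\in\R^r$, put $\xi_i=\|X_i\|$. The
problem with $r$ components is
\begin{equation}\label{Pr}
\min\ f(X)=\frac\theta2\sum_i\xi_i^4+\ip X{BX}
\qquad\text{s.t.}\quad\|X\|=1 .
\end{equation}
Under (D) we have $f(X)\ge f(\xi)$. Hence \eqref{Pr} has optimal value $f^*$ for
every $r$, and \eqref{P} has a nonnegative minimizer. A feasible $X$ is a KKT
point if, for some $\lambda\in\R$,
\begin{equation}\label{KKT}
HX=0,\qquad H:=B+\theta\diag(\xi^2)-\lambda I .
\end{equation}
In this case $f(X)=\lambda-\frac\theta2\sum_i\xi_i^4$.

\begin{definition}
A KKT point $X$ is a \emph{second-order point} if
\[
Q(V):=\ip V{HV}+2\theta\sum_i\ip{X_i}{V_i}^2\ge0
\qquad\text{whenever }\ip VX=0 .
\]
\end{definition}

The form $Q$ is half the Hessian of the Lagrangian, so every local minimizer is
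a second-order point.

We next recall the method of \cite{CCWF}. Let $\tilde x=(1,x^\top)^\top$, and
let $\T_f$ be the symmetric fourth-order tensor with $f(x)=\T_f\tilde x^4$. Then
\begin{equation}\label{Tnorm}
\|\T_f\|^2=\frac{n\theta^2}4+\frac{\|B\|^2}6,
\end{equation}
and the associated multilinear function is
\[
F(x,y,z,w)=\frac\theta2\sum_i x_iy_iz_iw_i
+\frac16\bigl(x^\top By+z^\top Bw+(x+y)^\top B(z+w)\bigr).
\]
We consider two shifted models, both minimized over four unit vectors:
\begin{align*}
F^{\rm pair}_\alpha&=F-\alpha\ip{\tilde x}{\tilde y}\ip{\tilde z}{\tilde w},\\
F^{\rm sym}_\alpha&=F-\frac\alpha3\bigl(
\ip{\tilde x}{\tilde y}\ip{\tilde z}{\tilde w}
+\ip{\tilde x}{\tilde z}\ip{\tilde y}{\tilde w}
+\ip{\tilde x}{\tilde w}\ip{\tilde y}{\tilde z}\bigr).
\end{align*}
Both equal $f(x)-4\alpha$ when the blocks coincide. The first is model (10) of
\cite{CCWF}, where $\alpha\ge\|\T_f\|$ is required. The second uses the shift of
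Nguyen, Gautier and Hein. By their results \cite[Section 3.2]{NGH}, its minimum
is $f^*-4\alpha$ when $\alpha\ge3\|\T_f\|$.

A \emph{sweep of PAM} updates the four blocks in turn. Block $j$ is replaced by
a unit vector that minimizes the model plus $\gamma_j/2$ times the squared
distance to the old block. \emph{BIM} is the case $r=1$ of the iteration
\begin{equation}\label{BIM}
X^{k+1}=\Phi(X^k),\qquad \Phi(X)=\frac{N(X)}{\|N(X)\|},\qquad
N(X)=4\alpha X-BX-\theta\diag(\xi^2)X .
\end{equation}
We use the same name for every $r$, and impose the condition
\begin{equation}\label{shift}
4\alpha>\|B\|_2+3\theta .
\end{equation}
By \eqref{Tnorm} and the Cauchy--Schwarz inequality,
$\|B\|+3\theta\le\sqrt{6+36/n}\,\|\T_f\|$. So \eqref{shift} follows from
$\alpha\ge\|\T_f\|$ when $n\ge4$.

\section{The second-order points of the quartic problem with spherical
constraint}

Dividing $f$ by $\theta$ changes neither the second-order points nor the ratio
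$f/f^*$. We therefore take $\theta=1$ in Sections 3.1--3.3.

\subsection{Test directions}

The directions we need are not tangent to the sphere. The first lemma bounds the
cost of projecting them.

\begin{lemma}\label{lem:proj}
Let $B\succeq0$ and let $X$ be a second-order point. Then, for every
$V\in\R^{n\times r}$,
\[
Q(V)+\frac{\ip V{BX}^2}{f(X)}\ge0 .
\]
\end{lemma}

\begin{proof}
Put $c=\ip VX$ and $s=\ip V{BX}$. By \eqref{KKT},
$\sum_i\xi_i^2\ip{X_i}{V_i}=\lambda c-s$. Since $HX=0$ and $f(X)>0$,
\begin{align*}
0\le Q(V-cX)&=Q(V)-4c(\lambda c-s)+2c^2\sum_i\xi_i^4\\
&=Q(V)+4cs-4c^2f(X)\le Q(V)+\frac{s^2}{f(X)}.\qedhere
\end{align*}
\end{proof}

Write $X_i=\xi_ip_i$ with unit vectors $p_i$, chosen arbitrarily when $\xi_i=0$,
and put $c_{ij}=\ip{p_i}{p_j}$. At a KKT point,
\begin{equation}\label{cos}
\sum_{i,j}H_{ij}\xi_i\xi_jc_{ij}=\ip X{HX}=0,
\qquad\text{and so}\qquad
\xi^\top H\xi=\sum_{i\ne j}b_{ij}\xi_i\xi_j(1-c_{ij}).
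\end{equation}
The next lemma combines the tangential directions of \cite{MTG,MB} with
directions that change the lengths of the rows.

\begin{lemma}\label{lem:test}
Let $B\succeq0$ and let $X$ be a second-order point. Then, for all $a\in\R^n$
and $t\in\R$,
\begin{align*}
0\le{}& r\,a^\top Ha+2t(r-1)\,a^\top H\xi+2\sum_ia_i^2\xi_i^2+a^\top Ba\\
&+t^2\Bigl[(r-3)\,\xi^\top H\xi
+\sum_{i\ne j}b_{ij}\xi_i\xi_j(1-c_{ij})^2\Bigr].
\end{align*}
\end{lemma}

\begin{proof}
Let $M_i=a_iI+t\xi_i(I-p_ip_i^\top)$. For $s=1,\dots,r$, let $V^s$ have rows
$M_ie_s$, where $e_1,\dots,e_r$ is the standard basis. Then
$\sum_s\ip{V^s}{HV^s}=\sum_{i,j}H_{ij}\tr(M_iM_j)$, and
\[
\tr(M_iM_j)=ra_ia_j+t(r-1)(a_i\xi_j+a_j\xi_i)+t^2\xi_i\xi_j(r-2+c_{ij}^2).
\]
We have $r-2+c_{ij}^2=(r-3)+(1-c_{ij})^2+2c_{ij}$, and the term $2c_{ij}$
contributes zero by \eqref{cos}.

Since $M_iX_i=a_iX_i$, we have $\sum_s\ip{X_i}{V_i^s}^2=a_i^2\xi_i^2$. Row $i$
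of $BX$ is a multiple of $X_i$, so also $\ip{V^s}{BX}=a^\top BXe_s$. The
Cauchy--Schwarz inequality for $B$ gives
\[
\sum_s\ip{V^s}{BX}^2\le(a^\top Ba)\ip X{BX}\le(a^\top Ba)f(X).
\]
It remains to sum the inequality of Lemma \ref{lem:proj} over $V^1,\dots,V^r$.
\end{proof}

\subsection{The problem with three or more components}

\begin{theorem}\label{thm:three}
Suppose that {\rm(D)} holds and $r\ge3$. Then every second-order point $X$ of
\eqref{Pr} satisfies $H\succeq0$ and is a global minimizer.
\end{theorem}

\begin{proof}
Take $a=0$ and $t=1$ in Lemma \ref{lem:test}. By (D) and \eqref{cos}, all terms
in the bracket are nonpositive. Hence $p_i=p_j$ whenever $b_{ij}\xi_i\xi_j\ne0$.

Let $Z=\{j:\xi_j=0\}$, and let $S$ be a connected component of the graph of $B$
on the complement of $Z$. The vectors $p_i$, $i\in S$, are all equal; let $e$ be
a unit vector orthogonal to them. Let $\xi^S$ agree with $\xi$ on $S$ and vanish
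elsewhere. From $HX=0$ we get $(H\xi^S)_i=0$ for $i\in S$. If $j\in Z$ and
$\delta_j$ is the $j$th coordinate vector, then
\[
0\le Q\bigl((\xi^S+s\delta_j)e^\top\bigr)=2s(H\xi^S)_j+s^2H_{jj}
\qquad\text{for all }s\in\R .
\]
Thus $\sum_{i\in S}b_{ji}\xi_i=0$, which forces $b_{ji}=0$ for all $i\in S$.

Consequently $H$ is block diagonal, with one block for $Z$ and one for each
$S$. If $v$ is supported on $Z$, then $v^\top Hv=Q(ve_1^\top)\ge0$. If $v$ is
supported on $S$, then $H\xi^S=0$ gives
\[
v^\top Hv=-\sum_{i,j\in S,\ i<j}b_{ij}\xi_i\xi_j
\Bigl(\frac{v_i}{\xi_i}-\frac{v_j}{\xi_j}\Bigr)^2\ge0 .
\]
So $H\succeq0$. As in \cite[Theorem 2.1]{ZMWY}, every feasible $Y$ now satisfies
\[
f(Y)-f(X)=\ip Y{HY}+\frac12\sum_i\bigl(\|Y_i\|^2-\xi_i^2\bigr)^2\ge0.\qedhere
\]
\end{proof}

\subsection{The real and the complex problem}

Assume (D). Fix a global minimizer $y\ge0$ of \eqref{P}, with multiplier
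$\kappa$, and put $b=y^\top By\ge0$. Then
\begin{equation}\label{gs}
f^*=b+\frac12\sum_iy_i^4,\qquad \kappa=b+\sum_iy_i^4 .
\end{equation}
We need three standard properties of $y$.

\begin{lemma}\label{lem:gs}
We have $y_i^2\le\kappa$ for all $i$, $By\ge0$, and
$B\succeq\kappa I-\diag(y^2)$.
\end{lemma}

\begin{proof}
The KKT condition is $(By)_i=(\kappa-y_i^2)y_i$. If $y_i$ is the largest entry,
then $(By)_i\ge y_i\sum_jb_{ij}\ge0$. This gives the first claim, and the second
follows. The third is Theorem \ref{thm:three} for the global minimizer
$ye_1^\top\in\R^{n\times3}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that {\rm(D)} holds and let $X$ be a second-order point of \eqref{Pr}.
\begin{itemize}
\item[{\rm(i)}] If $r=1$, then $f(X)\le5f^*$.
\item[{\rm(ii)}] If $r=2$, then $f(X)\le\frac73f^*$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take $a=y$ and $t=0$ in Lemma \ref{lem:test}. This gives
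$\lambda\le2b+3\sum_i\xi_i^2y_i^2$. By Lemma \ref{lem:gs},
$\sum_i\xi_i^2y_i^2\le\kappa$. Using \eqref{gs}, we obtain
\[
f(X)\le2b+2\kappa+\sum_i\Bigl(\xi_i^2y_i^2-\frac12\xi_i^4\Bigr)
\le2b+2\kappa+\frac12\sum_iy_i^4=5f^*-b .
\]

To prove (ii), take $a=(3y-\xi)/2$ and $t=1$, and discard the nonpositive sum
over $i\ne j$. For this choice,
\begin{align*}
2a^\top Ha+2a^\top H\xi-\xi^\top H\xi
&=\frac92\,y^\top Hy-\frac32\,\xi^\top H\xi\\
&=\frac92b-\frac32\,\xi^\top B\xi
+\sum_i\Bigl(\frac92\xi_i^2y_i^2-\frac32\xi_i^4\Bigr)-3\lambda .
\end{align*}
Since $3f(X)=3\lambda-\frac32\sum_i\xi_i^4$, Lemma \ref{lem:test} yields
\begin{equation}\label{two}
3f(X)\le\frac92b+a^\top Ba-\frac32\,\xi^\top B\xi
+\sum_i\Bigl(9\xi_i^2y_i^2-3\xi_i^3y_i-\frac52\xi_i^4\Bigr).
\end{equation}
Lemma \ref{lem:gs} gives $\xi^\top By\ge0$ and
$\xi^\top B\xi\ge\kappa-\sum_i\xi_i^2y_i^2$. Together with $\xi^\top B\xi\ge0$,
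these imply
\begin{align*}
a^\top Ba-\frac32\,\xi^\top B\xi
&=\frac94b-\frac32\,\xi^\top By-\frac54\,\xi^\top B\xi\\
&\le\frac94b-\frac12\,\xi^\top B\xi
\le\frac74b+\frac12\sum_i(\xi_i^2y_i^2-y_i^4).
\end{align*}
Substituting in \eqref{two} and factoring, we arrive at
\begin{align*}
3f(X)&\le\frac{25}4b+\sum_i\Bigl(\frac{19}2\xi_i^2y_i^2-3\xi_i^3y_i
-\frac52\xi_i^4-\frac12y_i^4\Bigr)\\
&=\frac{25}4b+\frac72\sum_iy_i^4
-\frac12\sum_i(\xi_i-y_i)^2(5\xi_i^2+16\xi_iy_i+8y_i^2)\ \le\ 7f^*.\qedhere
\end{align*}
\end{proof}

If $B$ satisfies only the sign condition, as in \cite{CCWF}, let $\nu$ be its
smallest row sum. Then $B-\nu I$ satisfies (D), and so
$f(X)-\nu\le C_r(f^*-\nu)$ at every second-order point.

\subsection{The guarantee for BIM}

The passage from second-order points to the iteration follows the known
arguments of \cite{AMA,LPP}.

\begin{theorem}\label{thm:as}
Suppose that {\rm(D)} and \eqref{shift} hold. Then $f(X^k)$ is nonincreasing
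along \eqref{BIM}. For almost every $X^0$ on the sphere, $X^k$ converges to a
second-order point, and hence $\lim_kf(X^k)\le C_rf^*$.
\end{theorem}

\begin{proof}
We have $N=\nabla\phi$ for $\phi=2\alpha\|X\|^2-f/2$. On the unit ball,
$\nabla^2\phi\succeq mI$ with $m=4\alpha-\|B\|_2-3\theta>0$. In particular
$\ip{N(X)}X>0$ on the sphere, and the fixed points of $\Phi$ are the KKT points.
Since $\ip{N(X)}{\Phi(X)-X}\ge0$, strong convexity gives
\[
f(X)-f(\Phi(X))\ge m\|\Phi(X)-X\|^2 .
\]
The polynomial $\hat f=f-\frac12\ip{\nabla f}X(\|X\|^2-1)$ equals $f$ on the
sphere. Its gradient there is the tangential part of $-2N(X)$, whose norm is at
most $2\|N(X)\|\,\|\Phi(X)-X\|$. By \cite[Theorem 3.2]{AMA}, a bounded sequence
converges if, for an analytic $\hat f$ and some $c>0$, it satisfies
\[
\hat f(X^k)-\hat f(X^{k+1})\ge c\|\nabla\hat f(X^k)\|\,\|X^{k+1}-X^k\|
\]
and moves only when $\hat f$ decreases. So $X^k$ converges to a KKT point.

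At a KKT point, $D\Phi$ is the self-adjoint operator on the tangent space with
quadratic form
\[
\frac{\ip V{\nabla^2\phi\,V}}{4\alpha-\lambda}
=\|V\|^2-\frac{Q(V)}{4\alpha-\lambda}.
\]
It is invertible, and it has an eigenvalue greater than $1$ unless the point is
a second-order point. If there is such an eigenvalue, the center-stable manifold
theorem \cite[Theorem III.7]{Shub} gives a neighborhood $U$ in which the points
whose forward orbits stay in $U$ form a null set. Countably many of these
neighborhoods cover all KKT points that are not second-order points.

Finally, the Jacobian determinant of $\Phi$ is analytic on the connected sphere
and is not identically zero. So it vanishes only on a null set, and preimages
under $\Phi$ of null sets are null. The exceptional initial points thus lie in a
countable union of null sets.
\end{proof}

\section{Worst-case examples}

In Sections 4.1--4.3 we take $\theta=n$. Then $f\ge1/2$ on the sphere, and
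$f^*=1/2$ whenever $B\one=0$.

\subsection{Two finite difference examples}

Weakly coupled bistable lattices are known to have stable sign-changing states
\cite{Kee}. The first example makes the coupling as strong as stability permits.

\begin{example}\label{ex:path}
Let $r=1$ and
$B=\frac12\operatorname{tridiag}(-1,2,-1)+\frac12\diag(1,0,\dots,0,1)$. This is
the one-dimensional Dirichlet matrix of \cite{CCWF} with mesh size $1$ and a
nonnegative potential. The vector $x_j=(-1)^j/\sqrt n$ satisfies $Bx=2x$. So it
is a KKT point with $\lambda=3$, and $Q(v)=v^\top Bv$ is positive definite. Thus
$x$ is a strict local minimizer with $f(x)=5/2$. Since
$f^*\le f(\one/\sqrt n)=1/2+2/n$, its ratio is at least $5n/(n+4)$.
\end{example}

The second example is a plane wave on a ring, just inside the Eckhaus stability
threshold; see \cite{TB} for this threshold in the continuous setting.

\begin{example}\label{ex:ring}
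Let $r=2$, identify $\R^{n\times2}$ with $\mathbb C^n$, and fix $0<\mu<2/3$.
With indices modulo $n\ge5$, let
\[
(Bv)_j=\frac{\mu}{4\sin^2(\pi/n)}\,(2v_j-v_{j-1}-v_{j+1}).
\]
The eigenvalues are $\beta_q=\mu\sin^2(\pi q/n)/\sin^2(\pi/n)$. Put
$\omega=e^{2\pi\mathrm i/n}$ and $x_j=\omega^j/\sqrt n$. Then $x$ is a KKT point
with $H=B-\mu I$ and $f(x)=\mu+1/2$.

A direction orthogonal to $x$ and $\mathrm ix$ has the form
$v_j=x_j\sum_{q\ne0}z_q\omega^{qj}$, and Parseval's identity gives
\[
Q(v)=\sum_{q\ne0}\Bigl[(\beta_{q+1}-\mu)|z_q|^2
+\frac12|z_q+\bar z_{-q}|^2\Bigr].
\]
The terms $q=\pm1$ form a Hermitian form in $(\bar z_{-1},z_1)$ with matrix
\[
\begin{pmatrix}1-\mu&1\\1&1+\beta_2-\mu\end{pmatrix}.
\]
As $n\to\infty$ we have $\beta_2\to4\mu$, so the determinant tends to
$\mu(2-3\mu)>0$. For all other $q$ we have $\beta_{q+1}\ge\mu$, with equality
only for $q=-2$. The variable $z_{-2}$ is controlled by $z_2$ and
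$z_2+\bar z_{-2}$.

Hence, for large $n$, $Q$ is positive definite on these directions. So $x$ is a
local minimizer, strict up to a constant phase. Its ratio $1+2\mu$ is
arbitrarily close to $7/3$.
\end{example}

\begin{theorem}\label{thm:sharp}
Let $r\in\{1,2\}$ and $\varepsilon>0$. Some instance satisfying {\rm(D)} has a
local minimizer $X$ with $f(X)\ge(C_r-\varepsilon)f^*$. On this instance, for
every $\alpha$ satisfying \eqref{shift}, there is a nonempty open set of initial
points from which all iterates of BIM have value at least $f(X)$.
\end{theorem}

\begin{proof}
Take $X$ from Example \ref{ex:path} or \ref{ex:ring}. Let $\mathcal O$ be
$\{X\}$ or the circle of phase multiples of $X$, respectively. Choose a compact
neighborhood $U$ of $\mathcal O$ with $f>f(X)$ on $U\setminus\mathcal O$. Since
$\Phi$ fixes the points of $\mathcal O$, there is an open neighborhood
$U'\subset U$ of $\mathcal O$ with $\Phi(U')\subset U$. As $\Phi$ does not
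increase $f$, the open set $\{Y\in U':f(Y)<\min_{U\setminus U'}f\}$ is invariant.
\end{proof}

Theorems \ref{thm:three}, \ref{thm:upper} and \ref{thm:sharp} prove \eqref{C},
and show that Theorem \ref{thm:as} is sharp.

\subsection{PAM and BIM from random initial points}

An open set of bad initial points could still be very small. We now show that
for $r=1$ it can fill almost the whole sphere. Consider the instance
\begin{equation}\label{K}
\theta=n,\qquad B=\mu\Bigl(I-\frac1n\one\one^\top\Bigr),\qquad\mu>0,
\end{equation}
which satisfies (D) and has $f^*=1/2$.

It is convenient to work with $u=\sqrt n\,x$. Write $\overline u$ for the mean
of the entries of $u$, and put $|u|_2=(\overline{u^2})^{1/2}$ and
$\mathbb S=\{u:|u|_2=1\}$. On $\mathbb S$, the objective is
\begin{equation}\label{E}
E(u)=\frac12\overline{u^4}+\mu\bigl(1-\overline u^{\,2}\bigr)
\ge\frac12+\mu\bigl(1-\overline u^{\,2}\bigr).
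\end{equation}
Its gradient along $\mathbb S$, for the inner product $\overline{uv}$, is
$2g(u)$, where
\[
g(u)=u^3-\mu\overline u\,\one-\ell(u)u,\qquad
\ell(u)=\overline{u^4}-\mu\overline u^{\,2}.
\]
By \eqref{E}, it suffices to keep $\overline u$ small. The idea is that a random
vector is nearly a permutation of its negative. This keeps the mean small until
most entries have settled near $\pm1$, and for $\mu<2$ they cannot leave again.

\begin{lemma}\label{lem:trap}
Let $0<\mu<2$, let $\rho>0$ be sufficiently small in terms of $\mu$, and put
$\eta=\rho^2$. There is $\sigma>0$, depending only on $\mu$ and $\rho$, with the
following property. Let $R\ge10$, and let $u^0,\dots,u^L\in\mathbb S$ satisfy
\begin{equation}\label{path}
u^{k+1}=u^k-\tau_k\bigl(g(u^k)+e^k\bigr),\qquad
0<\tau_k\le\sigma R^{-8},\qquad\|e^k\|_\infty\le\sigma .
\end{equation}
Suppose that
\begin{itemize}
\item[{\rm(a)}] $\|u^0\|_\infty\le R$ and $\overline{(u^0)^4}\le4$;
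\item[{\rm(b)}] each of the sets $I_\pm=\{i:\pm u_i^0\ge\eta\}$ has at least
$(\frac12-\eta)n$ elements;
\item[{\rm(c)}] $|u^0+Pu^0|_2\le\sigma$ for some permutation matrix $P$.
\end{itemize}
Then $\|u^k\|_\infty\le R$ and $|\overline{u^k}|\le2\rho$ for all $k\le L$.
\end{lemma}

\begin{proof}
Put $t_k=\sum_{j<k}\tau_j$ and $T=4/\eta+8/\rho+1$. Choose $\sigma$ so that
\[
\sigma':=\sigma(T+2)e^{11(T+1)}\le\eta/100 .
\]
Let $k_1$ be the first index with $t_{k_1}\ge T$, or $L$ if there is none. Steps
1--3 concern the indices $k\le k_1$, for which $t_k\le T+1$. Speeds refer to the
time $t_k$.

\emph{Step 1: a priori bounds.} Suppose that $\|u^k\|_\infty\le R$. Then
$-1\le\ell(u^k)\le R^2$, so each entry moves by at most $3\tau_kR^3\le\sigma$.
The function $v\mapsto E(v)-\ell(u^k)|v|_2^2$ has gradient $2g(u^k)$ at $u^k$,
and Hessian at most $10R^2$ between $u^k$ and $u^{k+1}$. Writing $g=g(u^k)$, we
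get
\[
E(u^{k+1})-E(u^k)\le-2\tau_k|g|_2^2+2\tau_k\sigma|g|_2+45\tau_k^2R^8
\le46\sigma\tau_k .
\]
Since $E(u^0)\le4$, we have $\ell\le2E\le9$ as long as the bound $R$ has held.

If $\ell\le9$ and $|u_i|\ge4$, then
\[
\sgn(u_i)(g_i+e_i)\ge|u_i|^3-9|u_i|-3\ge u_i^2 .
\]
Such an entry moves towards zero, and $1/|u_i|$ grows by at least $\tau_k$. By
induction, $\|u^k\|_\infty\le R$ and $\ell(u^k)\le9$ for $k\le k_1$. Moreover,
$\|u^k\|_\infty\le5$ once $t_k\ge1$.

\emph{Step 2: the mean stays small.} For $d=u+Pu$ we have
\[
g(u)+Pg(u)=wd-\ell(u)d-\mu\overline d\,\one,\qquad w=u^2-u(Pu)+(Pu)^2 .
\]
The entries of $\tau_kw$ lie in $[0,1]$. Hence $d^k=u^k+Pu^k$ satisfies
$|d^{k+1}|_2\le(1+11\tau_k)|d^k|_2+2\sigma\tau_k$. By (c),
\[
|\overline{u^k}|\le\tfrac12|d^k|_2\le\sigma',\qquad\text{and so}\qquad
\ell(u^k)\ge1-\sigma' .
\]

\emph{Step 3: the entries settle.} An entry of modulus $s\in[\eta,1-\eta/2]$
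moves away from zero with speed at least $s-s^3-4\sigma'\ge\eta/4$. So
$\pm u_i^k\ge1-\eta$ on $I_\pm$ once $t_k\ge4/\eta$. From then on, (b) shows that
the positive part of $1-u^2$ has mean at most $4\eta$. Since $1-u^2$ has mean
zero and entries of modulus at most $24$,
\[
\ell-1\le\overline{(1-u^2)^2}\le24\cdot8\eta\le200\eta .
\]
An entry of modulus $s\in[1+\rho/2,5]$ therefore moves towards zero with speed
at least $s^3-s-1000\eta-3\sigma'\ge\rho/2$. If $t_{k_1}\ge T$, it follows that
$u^{k_1}$ lies in
\[
\mathbb B=\{u\in\mathbb S:\ \|u\|_\infty\le1+\rho,\ \
\pm u_i\ge1-\rho\text{ for }i\in I_\pm\}.
\]

\emph{Step 4: the sequence cannot leave $\mathbb B$.} Let $u=u^k\in\mathbb B$.
By (b),
\[
|\overline u|\le(\tfrac12+\eta)(1+\rho)-(\tfrac12-\eta)(1-\rho)=\rho+2\eta,
\qquad \overline{(1-u^2)^2}\le9\rho^2+2\eta .
\]
Thus $\ell(u)=1+O(\rho^2)$. If $|u_i|=1+s$ with $\rho-\sigma\le|s|\le\rho$, then
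\[
\sgn(u_i)(g_i+e_i)=2s-\mu\sgn(u_i)\overline u+O(\rho^2),
\]
with an absolute implied constant. Since $\mu<2$ and $\rho$ is small, this has
the sign of $s$. So an entry within $\sigma$ of one of the bounds defining
$\mathbb B$ moves away from that bound. The other entries cannot cross a bound
in one step. Hence $u^{k+1}\in\mathbb B$, which finishes the proof.
\end{proof}

\begin{theorem}\label{thm:random}
For every $\varepsilon>0$ there are $\mu\in(0,2)$ and $c>0$ such that the
following holds for the instance \eqref{K} and all large $n$. Let $x^0$ be
uniformly distributed on the unit sphere. With probability at least
$1-\exp(-cn^{1/4})$, simultaneously for all
\[
\alpha\ge\|\T_f\|,\qquad\gamma_1,\dots,\gamma_4\in[0,\alpha],\qquad K\ge0,
\]
if we run $K$ sweeps of PAM on $F^{\rm sym}_\alpha$ from $(x^0,x^0,x^0,x^0)$ and
then run BIM from any of the four blocks, every block and every iterate $x$
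satisfies
\[
f(x)\ge(5-\varepsilon)f^* .
\]
\end{theorem}

\begin{proof}
Choose $\mu$, and then $\rho$ as in Lemma \ref{lem:trap}, so that
$1+2\mu(1-9\rho^2)\ge5-\varepsilon$. By \eqref{E}, it suffices to show that all
rescaled blocks and iterates have mean at most $3\rho$ in modulus. Put
$R=n^{1/8}$.

\emph{The initial point.} Write $u^0=\zeta/|\zeta|_2$ with $\zeta$ standard
Gaussian. The number $|\zeta|_2$ is within any fixed distance of $1$, except
with exponentially small probability. Also
$\Pr(\|\zeta\|_\infty>R/2)\le2ne^{-R^2/8}$. The function
$(\overline{\zeta^4})^{1/4}$ is $n^{-1/4}$-Lipschitz and has expectation at most
$3^{1/4}$, so Gaussian concentration gives (a). Since
$\Pr(\zeta_i\ge2\eta)\ge\frac12-0.8\eta$, Hoeffding's inequality gives (b).

For (c), let $P$ exchange the $j$th smallest and the $j$th largest entry of
$\zeta$, for every $j$. Then $|\zeta+P\zeta|_2$ is the quadratic Wasserstein
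distance between the empirical laws of $\zeta$ and $-\zeta$. It tends to zero in
probability by the law of large numbers. It is $2n^{-1/2}$-Lipschitz in $\zeta$,
because sorting is a contraction, so Gaussian concentration applies again.
Altogether, (a)--(c) hold with the stated probability. The rest of the proof is
deterministic.

\emph{Normalization.} By \eqref{Tnorm}, $\alpha\ge R^{12}/2$. Put
$\delta=R^3/\alpha$. Below, vector errors are measured in $\|\cdot\|_\infty$ and
implied constants are absolute. If $u\in\mathbb S$, $\|u\|_\infty\le2R$ and
$h=O(\delta)$, then
\begin{equation}\label{norm}
\frac{u+h}{|u+h|_2}=u+h-\overline{uh}\,u+O(R\delta^2).
\end{equation}
If also $v\in\mathbb S$ and $v-u=O(\delta)$, then
$\overline{u(v-u)}=-\frac12|v-u|_2^2=O(\delta^2)$. Finally, the vector
$p=u^3+Bu$ satisfies $p-\overline{up}\,u=g(u)$.

\emph{The PAM phase.} Suppose that the rescaled blocks $v_1,\dots,v_4$ are
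within $O(\delta)$ of some $u\in\mathbb S$ with $\|u\|_\infty\le R$. The
subproblem for $v_1$ is linear on the sphere. Its solution is the normalization
of
\begin{align*}
&\gamma_1v_1+\frac\alpha3\bigl[(1+\overline{v_3v_4})v_2
+(1+\overline{v_2v_4})v_3+(1+\overline{v_2v_3})v_4\bigr]
-\frac12v_2v_3v_4-\frac16B(v_2+v_3+v_4)\\
&\qquad=\gamma_1v_1+\frac{2\alpha}3(v_2+v_3+v_4)-\frac12p+O(\alpha R\delta^2).
\end{align*}
With $\omega_j=2\alpha/(2\alpha+\gamma_j)\in[2/3,1]$, formula \eqref{norm} gives
\[
v_1^+=(1-\omega_1)v_1+\frac{\omega_1}3(v_2+v_3+v_4)
-\frac{\omega_1}{4\alpha}g(u)+O(R\delta^2).
\]
The other three updates have the same form. So a sweep acts as
\begin{equation}\label{sweep}
v_j^+=\sum_{l=1}^4S_{jl}v_l-\frac{m_j}\alpha g(u)+O(R\delta^2),
\qquad j=1,\dots,4.
\end{equation}
Here the row-stochastic matrix $S$ and the numbers $m_j\in[1/6,1]$ depend only
on $\omega_1,\dots,\omega_4$. We have $S_{j4}\ge2/9$ for $j\le3$, and
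$S_{44}\ge4/27>1/7$. For large $n$, the spread
$\Delta=\max_{j,l}\|v_j-v_l\|_\infty$ therefore obeys
$\Delta^+\le\frac67\Delta+4\delta$. Thus the bound $\Delta\le28\delta$ is
preserved.

Let $\pi$ be a probability vector with $\pi^\top S=\pi^\top$, and let $u^k$ be
the normalization of $\sum_j\pi_jv_j$ after $k$ sweeps. When
$\Delta\le28\delta$, this sum has norm $1-O(\delta^2)$. If also
$\|u^k\|_\infty\le R$, then the blocks are within $29\delta$ of $u^k$, and
\eqref{sweep} gives
\[
u^{k+1}=u^k-\frac{\sum_j\pi_jm_j}\alpha\,g(u^k)+O(R\delta^2).
\]
Both $R^8/\alpha$ and $\alpha R\delta^2=R^7/\alpha$ tend to zero, so this has
the form \eqref{path} for large $n$. Lemma \ref{lem:trap} then gives
$\|u^{k+1}\|_\infty\le R$. By induction, all these estimates hold for $k\le K$.

\emph{The BIM phase.} Let $w^0,w^1,\dots$ be the rescaled iterates of BIM. While
$\|w^k\|_\infty\le2R$, formula \eqref{norm} gives
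\[
w^{k+1}=w^k-\frac1{4\alpha}g(w^k)+O(R\delta^2).
\]
To join the two phases, put $h=u^K-w^0=O(\delta)$ and
$s_k=\max\{1-k/\alpha,0\}$. Let $u^{K+k}$ be the normalization of $w^k+s_kh$. If
$\|u^{K+k}\|_\infty\le R$, then $\|w^k\|_\infty\le R+1$, and
\[
u^{K+k}=w^k+s_k\bigl(h-\overline{w^kh}\,w^k\bigr)+O(R\delta^2).
\]
The same expansion holds at $k+1$. Its middle term is $O(R\delta)$ and changes
by $O(R\delta^2)$ in one step. Moreover, $g$ is $O(R^2)$-Lipschitz in
$\|\cdot\|_\infty$ on $\{u\in\mathbb S:\|u\|_\infty\le2R\}$. Hence the extended
sequence satisfies \eqref{path} with step $1/(4\alpha)$ and error
$O(R^7/\alpha)$, and the induction continues.

By Lemma \ref{lem:trap}, $|\overline{u^k}|\le2\rho$ for all $k$. Every block and
every iterate is within $O(R\delta)$ of some $u^k$, so its mean is at most
$3\rho$ in modulus for large $n$.
\end{proof}

The case $K=0$ covers BIM alone. By a union bound, polynomially many random
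restarts do not help on these instances. In contrast, BIM with three columns
solves them almost surely, by Theorem \ref{thm:as}.

\subsection{The model with the paired shift}

Theorem 3 of \cite{CCWF} states that $\min F_\alpha^{\rm pair}=f^*-4\alpha$ for
$\alpha\ge\|\T_f\|$. It is deduced from a theorem on symmetric multilinear
forms, but $F_\alpha^{\rm pair}$ is not symmetric. The next result shows that
the statement fails, and that solving this model exactly gives no approximation
guarantee.

\begin{proposition}\label{prop:pair}
Consider \eqref{K} with $n$ even and $\mu>6$, and let $\alpha\ge\|\T_f\|$. Then
$\min F_\alpha^{\rm pair}=f^*-4\alpha-\mu/3$. The minimizers are the points
$(s,s,-s,-s)$ with $s\in\{\pm1/\sqrt n\}^n$ and $\one^\top s=0$. Each of their
blocks has value $(1+2\mu)f^*$.
\end{proposition}

\begin{proof}
Write $x,y=p\pm d$ and $z,w=q\pm e$, and put $t=\|d\|^2+\|e\|^2$. The shift term
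equals $-4\alpha(1-\|d\|^2)(1-\|e\|^2)$, which is at least $-4\alpha+2\alpha t$.
Also
\begin{align*}
F&=\frac n2\sum_i(p_i^2-d_i^2)(q_i^2-e_i^2)
+\frac16\bigl(p^\top Bp+q^\top Bq+4p^\top Bq-d^\top Bd-e^\top Be\bigr)\\
&\ge\frac n2\sum_ip_i^2q_i^2+m^\top Bm-\frac13s^\top Bs
-\Bigl(\frac n2+\frac\mu6\Bigr)t,
\end{align*}
where $p,q=m\pm s$. Since $\|m\|^2+\|s\|^2\le1$,
\[
\frac n2\sum_ip_i^2q_i^2\ge\frac12\ip pq^2\ge-\ip pq-\frac12
\ge2\|s\|^2-\frac32 .
\]
Using $0\preceq B\preceq\mu I$, we obtain
\[
F_\alpha^{\rm pair}\ge\frac12-\frac\mu3-4\alpha
+\Bigl(2\alpha-\frac n2-\frac\mu6\Bigr)t
+\Bigl(\frac\mu3-2\Bigr)(1-\|s\|^2).
\]
Both coefficients in large parentheses are positive, the first by
\eqref{Tnorm}. The value $\frac12-\frac\mu3-4\alpha$ is attained exactly when
$d=e=m=0$, $Bs=\mu s$ and $s_i^2=1/n$ for all $i$. Then $f(\pm s)=\mu+1/2$.
\end{proof}

\subsection{Sensitivity to assumption (D)}

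We first show that the constant $5$ does not survive if the row sum condition is
weakened to $B\succeq0$.

\begin{example}\label{ex:stieltjes}
Let $\theta=2$ and $n=m+2$. With $J$ the all-one $2\times m$ matrix, let
\[
B=\frac32\begin{pmatrix}I_2&-\sqrt{7/(2m)}\,J\\
-\sqrt{7/(2m)}\,J^\top&7I_m\end{pmatrix}\succeq0 .
\]
The vector $x=(1,-1,0,\dots,0)^\top/\sqrt2$ is a KKT point with $\lambda=5/2$
and $f(x)=2$. The matrix of $Q$ has diagonal blocks $2I_2$ and $8I_m$, and its
off-diagonal block has squared spectral norm $63/4<16$. So $x$ is a strict local
minimizer. The unit vector with entries $\sqrt{7/16}$ in the first two places
and $1/\sqrt{8m}$ elsewhere lies in $\ker B$. Its value tends to $49/128$ as
$m\to\infty$. Hence $f(x)/f^*>5.2$ for large $m$.
\end{example}

When no sign condition is imposed, the constants can again be found exactly. In
the complex case we now allow any Hermitian matrix, as needed for rotating
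condensates, and minimize $f(x)=\frac\theta2\sum_i|x_i|^4+x^*Bx$.

\begin{theorem}\label{thm:psd}
Let $\mathbb K=\R$ or $\mathbb C$, and let $B\in\mathbb K^{n\times n}$ be
positive semidefinite. Every second-order point of $f$ on the unit sphere of
$\mathbb K^n$ has value at most $9$ times the minimum if $\mathbb K=\R$, and at
most $4$ times the minimum if $\mathbb K=\mathbb C$. Both constants are best
possible, even for local minimizers.
\end{theorem}

\begin{proof}
Let $r=\dim_\R\mathbb K$ and $\varrho=1+2/r$, so that the claimed constant is
$\varrho^2$. For the upper bound take $\theta=1$. Lemma \ref{lem:proj} holds,
with the same proof, for the inner product $\operatorname{Re}v^*x$. Let $y$ be
any unit vector and put $b=y^*By$. Apply the lemma to $y$, and in the complex
case also to $\mathrm iy$, and add. Since $|y^*Bx|^2\le bf(x)$, we get
\[
0\le r\,y^*Hy+2\sum_i|x_i|^2|y_i|^2+b .
\]
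Hence $\lambda\le2b+\varrho\sum_i|x_i|^2|y_i|^2$, and
\[
f(x)\le2b+\sum_i\Bigl(\varrho|x_i|^2|y_i|^2-\frac12|x_i|^4\Bigr)
\le2b+\frac{\varrho^2}2\sum_i|y_i|^4\le\varrho^2f(y).
\]

For sharpness, put $\theta=k=r+1$ and fix $p\in(1/\varrho,1)$. Define
orthonormal vectors $x,y\in\mathbb K^n$ by
\[
x_j=\frac{e^{2\pi\mathrm ij/k}}{\sqrt k},\quad y_j=\sqrt{\frac pk}\quad(j\le k),
\qquad x_j=0,\quad y_j=\sqrt{\frac{1-p}{n-k}}\quad(j>k).
\]
Let $B=M(I-xx^*-yy^*)$ with $M>0$. Then $x$ is a KKT point with $\lambda=1$ and
$f(x)=1/2$. For $z\in\mathbb K$,
\[
Q(zy)=-(1-p)|z|^2+\frac2r\,p|z|^2=(\varrho p-1)|z|^2 .
\]
On $\{v:x^*v=0\}$, the form $Q$ is a fixed form that is positive definite on
$\mathbb Ky$, plus $M$ times the squared distance to $\mathbb Ky$. So it is
positive definite for large $M$, and then $x$ is a local minimizer. Finally,
$f(y)$ does not depend on $M$ and tends to $p^2/2$ as $n\to\infty$. Letting
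$p\to1/\varrho$ gives the ratio $\varrho^2$.
\end{proof}

\section{Conclusions}

Under (D), the worst ratio of a local minimizer is $5$, $7/3$ or $1$, according
as the entries have one, two or at least three real components. On the instances
\eqref{K}, the symmetrized four-block method started at a common random point
has ratio close to $5$ with high probability, throughout the parameter range of
Theorem \ref{thm:random}. An improvement must therefore come from another
source, such as a positive initial vector or additional columns in \eqref{BIM}.

Two questions remain open. The first is the sharp real constant for positive
semidefinite matrices with nonpositive off-diagonal entries. It lies between
$5.2$ and $9$ by Example \ref{ex:stieltjes} and Theorem \ref{thm:psd}. The second
is whether BIM with two columns can approach the ratio $7/3$ with probability
tending to one. Theorem \ref{thm:sharp} gives only positive probability.

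\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of
descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{BC} W. Bao, Y. Cai, Mathematical theory and numerical methods for
Bose--Einstein condensation, Kinet. Relat. Models 6 (2013), 1--135.

\bibitem{BM} S. Burer, R. D. C. Monteiro, A nonlinear programming algorithm for
solving semidefinite programs via low-rank factorization, Math. Program. 95
(2003), 329--357.

\bibitem{CCWF} H. Chen, Y. Chen, C. Wang, Q. Fan, Tensor based proximal
alternating minimization method for a kind of inhomogeneous quartic optimization
problem, arXiv:2512.24872.

\bibitem{FHT} Z. Feng, P. Henning, Q. Tang, Structure and symmetry of the
Gross--Pitaevskii ground-state manifold, arXiv:2603.28174.

\bibitem{HY} P. Henning, M. Yadav, Convergence of a Riemannian gradient method
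for the Gross--Pitaevskii energy functional in a rotating frame,
arXiv:2406.03885.

\bibitem{HJLW} J. Hu, B. Jiang, X. Liu, Z. Wen, A note on semidefinite
programming relaxations for polynomial optimization over a single sphere, Sci.
China Math. 59 (2016), 1543--1560.

\bibitem{HYY} P. Huang, Q. Yang, Y. Yang, Finding the global optimum of a class
of quartic minimization problem, Comput. Optim. Appl. 81 (2022), 923--954.

\bibitem{Kee} J. P. Keener, Propagation and its failure in coupled systems of
discrete excitable cells, SIAM J. Appl. Math. 47 (1987), 556--572.

\bibitem{LPP} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan,
B. Recht, First-order methods almost always avoid strict saddle points, Math.
Program. 176 (2019), 311--337.

\bibitem{LZZ} J. Li, S. Zheng, X. Zhang, Global convergence of an efficient
splitting method for the defocusing Gross--Pitaevskii ground state problem,
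arXiv:2609.13509.

\bibitem{MTG} J. Markdahl, J. Thunberg, J. Gon\c calves, Almost global consensus
on the $n$-sphere, IEEE Trans. Automat. Control 63 (2018), 1664--1675.

\bibitem{MB} A. D. McRae, N. Boumal, Benign landscapes of low-dimensional
relaxations for orthogonal synchronization on general graphs, SIAM J. Optim. 34
(2024); arXiv:2307.02941.

\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira, Solving
SDPs for synchronization and MaxCut problems via the Grothendieck inequality,
Proc. COLT, 2017.

\bibitem{Mon} A. Montanari, A Grothendieck-type inequality for local maxima,
arXiv:1603.04064.

\bibitem{NGH} Q. Nguyen, A. Gautier, M. Hein, A flexible tensor block coordinate
ascent scheme for hypergraph matching, Proc. CVPR, 2015; arXiv:1504.07907.

\bibitem{SCG} Sharp curvature guarantees and a cost-rank threshold for positive
semidefinite optimization over products of spheres, preprint, arXiv:2612.34824.

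\bibitem{Shub} M. Shub, Global Stability of Dynamical Systems, Springer, 1987.

\bibitem{TB} L. S. Tuckerman, D. Barkley, Bifurcation analysis of the Eckhaus
instability, Physica D 46 (1990), 57--86.

\bibitem{ZMWY} H. Zhang, A. Milzarek, Z. Wen, W. Yin, On the geometric analysis
of a quartic-quadratic optimization problem under a spherical constraint, Math.
Program. 195 (2022); arXiv:1908.00745.

\end{thebibliography}

\end{document}
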